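# Self-Concordance of Kernel Function-Based Barriers Passes Without Loss from Linear to Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel function-based interior-point methods decrease a barrier $\Psi=\operatorname{Tr}\varphi(V)$, which is usually studied as a function of the Nesterov–Todd scaled matrix $V$. We study it as a function of the iterate $(X,S)$ itself. Let the kernel $\varphi$ be smooth and tend to infinity at the left end of its domain. We prove that $\Psi$ is self-concordant for every real semidefinite problem if and only if it is self-concordant, with the same constant, for every linear problem. Both properties reduce to explicit scalar inequalities, and no operator monotonicity is assumed. For the parametric kernel with barrier term $(q^{1/t-1}-1)/\log q$, the barrier is always convex but not always self-concordant. The least multiple of the logarithmic barrier that must be added to make it self-concordant for all problems is asymptotic to $(\log q)^2/27$ as $q\to\infty$.

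**Keywords:** Interior-Point Methods, Semidefinite Optimization, Kernel Functions, Self-Concordance

## 1. Introduction

We consider a primal-dual pair of semidefinite optimization (SDO) problems

$$(P)\quad \min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\quad \max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

The matrices are real symmetric of order $n$, and both problems are assumed strictly feasible. Linear optimization (LO) is the case in which all matrices, including $X$, are diagonal.

By a *kernel function* we mean a smooth function $\varphi$ on $(t_0,\infty)$, where $0\le t_0<1$, with $\varphi(1)=\varphi'(1)=0$, $\varphi''>0$, and $\varphi(t)\to\infty$ as $t\downarrow t_0$. Usually $t_0=0$. It defines the barrier

$$\Psi(X,S,\mu)=\operatorname{Tr}\varphi(V)=\sum_{i=1}^n\varphi\Big(\sqrt{\lambda_i(XS)/\mu}\Big),\tag{1}$$

where $V$ is the Nesterov–Todd (NT) scaled matrix. The domain of $\Psi$ is the set $\mathcal F_\mu$ of feasible pairs $(X,S)$ with $\lambda_{\min}(XS)>\mu t_0^2$.

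Interior-point methods (IPMs) built on (1) were developed by Peng et al. [2] and Bai et al. [3], see also [4]. Following the (LO) analysis of Achache [5], Luo et al. [1] proved the large-update bound $O(\sqrt n\log n\log(n/\varepsilon))$ for (SDO) with a suitable member of the family

$$\varphi_q(t)=\frac{t^2-1}{2}+\frac{q^{1/t-1}-1}{\log q},\qquad q>1,\ t>0,\tag{2}$$

normalized here so that $\varphi_q(1)=0$.

The inner iterations of these methods decrease $\Psi$ along straight lines in $(X,S)$. Their analysis, however, uses convexity in $V$, which depends nonlinearly on $(X,S)$, and it replaces the line-search function by a convex majorant. This suggests a question that, to our knowledge, has not been asked. *For which kernel functions is $\Psi$ a self-concordant function of $(X,S)$, and is the answer the same for (LO) and (SDO)?* Here a smooth convex function $\Phi$ is called self-concordant [6, 7] if

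$$|D^3\Phi[H,H,H]|\le2\,\big(D^2\Phi[H,H]\big)^{3/2}\tag{3}$$

at every point and in every direction $H$.

The purpose of this paper is to answer both parts of the question. Write

$$\varphi(t)=c\,\frac{t^2-1}{2}+F(t),\qquad c=\inf\varphi'',\tag{4}$$

and call $F$ the *barrier term*. When $F'<0<F''$, put

$$h=-F',\qquad r=(F'')^{-1/2},\qquad \sigma=\frac rt+\frac1{rh}.\tag{5}$$

We prove that self-concordance of $\Psi$ on $\mathcal F_\mu$ for all (LO) problems, and the same property for all (SDO) problems, are each equivalent to

$$F'<0<F'',\qquad |r'|\le1,\qquad 2r'\le3\sigma-\sigma^3\ \text{ wherever }\sigma\ge1.\tag{6}$$

The inequality $|r'|\le1$ is the self-concordance of $F$. The last inequality comes from the coupling of $X$ and $S$, and it cannot be dropped.

Joint convexity of trace functions of $X^{1/2}SX^{1/2}$ was studied by Hiai [8], and the sufficiency part of our convexity criterion goes back to his work. Self-concordant barriers for trace functions were obtained in [9, 10, 11]. The closest work is that of He, Saunderson and Fawzi [12] on the sandwiched Rényi functions, which include $\operatorname{Tr}(X^{1/2}SX^{1/2})^{1/2}$. The results in [9–12] are sufficient conditions that rest on operator monotonicity or operator convexity. They do not reach (2), since an operator monotone function on $(0,\infty)$ is $O(1/t)$ at zero. Coupled barriers of logarithmic type occur in the parabolic target space approach [13, 14]. The inheritance of self-concordance by spectral functions of a single $2\times2$ matrix was considered in [15]. In our setting a single matrix corresponds to the slice $X=S$, on which the last inequality of (6) does not appear.

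Section 2 computes the derivatives of the barrier and studies (6). Section 3 proves the characterization. Section 4 treats the kernel (2) and gives an application to large-update methods. Section 5 concludes, and two technical lemmas are proved in the Appendix.

We use the following notation. The identity matrix is $E$, the Frobenius norm is $\|\cdot\|$, and $A\bullet B=\operatorname{Tr}(A^TB)$. Smooth means $C^\infty$. First and second divided differences are written $h[\cdot,\cdot]$ and $h[\cdot,\cdot,\cdot]$. In formulas about three points, $j$ and $k$ denote the two elements of $\{1,2,3\}$ other than $i$.

## 2. Preliminaries

### 2.1. Some Results on Primal-Dual Trace Functions

Let $t_0\ge0$ and let $F$ be any smooth function on $(t_0,\infty)$. On pairs of real symmetric matrices of order $n$, define

$$\mathcal D_n=\left\{(X,S):\begin{pmatrix}X&t_0E\\t_0E&S\end{pmatrix}\succ0\right\},\qquad \Phi_n(X,S)=\sum_{i=1}^nF\Big(\sqrt{\lambda_i(XS)}\Big).\tag{7}$$

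The set $\mathcal D_n$ is convex and consists of the positive definite pairs with $\lambda_{\min}(XS)>t_0^2$. The function $\Phi_n$ is smooth, and it is invariant under the linear maps

$$(X,S)\mapsto(GXG^T,\ G^{-T}SG^{-1}),\qquad \det G\ne0.\tag{8}$$

The NT scaling, followed by an orthogonal diagonalization, is such a map and sends $(X,S)$ to $(V,V)$ with $V=\operatorname{diag}(v_1,\dots,v_n)$. It therefore suffices to check convexity and (3) at these points.

Let $h=-F'$, extended by $h(-t)=-h(t)$. For $t_1,t_2,t_3>t_0$ and vectors $H_i=(P_i,Q_i)\in\mathbb R^2$, define

$$T_{t_1,t_2,t_3}(H_1,H_2,H_3)=h[t_1,t_2,t_3]P_1P_2P_3-\sum_{i=1}^3h[-t_i,t_j,t_k]\,P_iQ_jQ_k.\tag{9}$$

This form is unchanged when the $t_i$ and the $H_i$ are permuted together.

**Lemma 2.1** *Let $P,Q$ be symmetric and put $H_{ij}=(P_{ij},Q_{ij})$. The derivatives of $\Phi_n$ at $(V,V)$ in the direction $(P+Q,P-Q)$ are*

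$$D^2\Phi_n=\sum_{i,j=1}^n\big(-h[v_i,v_j]P_{ij}^2+h[v_i,-v_j]Q_{ij}^2\big),\tag{10}$$

$$D^3\Phi_n=-2\sum_{i,j,k=1}^nT_{v_i,v_j,v_k}(H_{jk},H_{ki},H_{ij}).\tag{11}$$

Proof: Let $X=V+\alpha(P+Q)$ and $S=V+\alpha(P-Q)$. The numbers $\sqrt{\lambda_i(XS)}$ are Lipschitz in $\alpha$ near $0$. Hence both sides of (10) and (11) depend only on the derivatives of $F$ up to order three at the $v_i$. By Hermite interpolation, we may assume that $F$ is an even polynomial.

As in the linear response eigenvalue problem [16], we use the matrix $\begin{pmatrix}0&X\\S&0\end{pmatrix}$, whose eigenvalues are $\pm\sqrt{\lambda_i(XS)}$. Conjugation by $\frac1{\sqrt2}\begin{pmatrix}E&E\\E&-E\end{pmatrix}$ turns it into $\Lambda+\alpha B$, where

$$\Lambda=\begin{pmatrix}V&0\\0&-V\end{pmatrix},\qquad B=\begin{pmatrix}P&-Q\\Q&-P\end{pmatrix}.$$

Thus $2\Phi_n=\operatorname{Tr}F(\Lambda+\alpha B)$. For polynomials, the usual divided-difference formulas [17] hold for every square $B$, as one checks on monomials. They give the second and third derivatives at $\alpha=0$ as

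$$-\sum_{i,j=1}^{2n} h[\Lambda_{ii},\Lambda_{jj}]B_{ij}B_{ji},\qquad -2\sum_{i,j,k=1}^{2n} h[\Lambda_{ii},\Lambda_{jj},\Lambda_{kk}]B_{ij}B_{jk}B_{ki}.$$

Group the terms by the signs of the entries of $\Lambda$. Since $h$ is odd, opposite sign patterns contribute equally, and (10) and (11) follow. ∎

For $n=1$ and $V=t$, these formulas read

$$D^2\Phi_1=F''P^2+\frac ht\,Q^2,\qquad D^3\Phi_1=F'''P^3-\frac{3(tF''+h)}{t^2}\,PQ^2.\tag{12}$$

### 2.2. The Scalar Barrier Term

From now on we also assume that $F(t)\to\infty$ as $t\downarrow t_0$.

**Lemma 2.2** *If $\Phi_1(x,s)=F(\sqrt{xs})$ is self-concordant, then (6) holds.*

Proof: By (12), $F''\ge0$ and $h\ge0$, and $|r'|\le1$ wherever $F''>0$. So $r$ cannot become infinite at a point of the domain. Since $F$ is not affine, $F''>0$ everywhere, and then $h>0$.

Normalize $D^2\Phi_1=1$ and put $p=P/r\in[-1,1]$. Then (12) gives

$$-\tfrac12D^3\Phi_1=r'p^3+\tfrac32\,\sigma p(1-p^2).$$

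This is at most $1$. If $\sigma\ge1$, the choice $p=1/\sigma$ gives the last inequality of (6). ∎

The next lemma turns that inequality into a monotonicity property.

**Lemma 2.3** *Assume (6), put $z=t/h$, and define functions $\xi,\eta$ of $t$ by*

$$t^2=\xi+2z+\eta z^2,\qquad t=(1+\eta z)z'.\tag{13}$$

*Then (i) $\eta'\le0$ wherever $\xi\eta\le1$; (ii) $\xi\ge0$ and $\eta\ge0$; (iii) $t^{-2}\le F''\le h^2$.*

Proof: Put $u=r/t$ and $w=1/(rh)$, so that $\sigma=u+w$ and $th=1/(uw)$. From $h'=-r^{-2}$ we get

$$rz'=\sigma z,\qquad ru'=u(r'-u),\qquad rw'=w(w-r'),\qquad r\sigma'=(w-u)(\sigma-r').$$

In particular $z'>0$, and (13) gives

$$\eta z=\frac1{\sigma w}-1,\qquad \frac\xi z=\frac1{\sigma u}-1,\qquad \xi\eta=1-\frac{1-\sigma^{-2}}{uw}.\tag{14}$$

So $\xi\eta\le1$ exactly when $\sigma\ge1$. Differentiating the first equations of (14) and (13) yields

$$rz\eta'=\sigma-\frac1{\sigma w}\Big(\frac{r\sigma'}\sigma+\frac{rw'}w+\sigma\Big)=\frac{2r'-3\sigma+\sigma^3}{\sigma^2},\qquad \xi'=-z^2\eta'.\tag{15}$$

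This proves (i).

By (14), $\eta z>-1$ and $\xi/z>-1$. Hence $\xi\eta<1$ whenever $\xi$ or $\eta$ is negative, and there $\eta'\le0\le\xi'$. If $\eta(t_1)<0$, then $\eta\le\eta(t_1)$ on $[t_1,\infty)$. This contradicts $\eta z>-1$, because $z\to\infty$ as $t\to\infty$. If $\xi(t_1)<0$, then $\xi\le\xi(t_1)$ on $(t_0,t_1]$. This contradicts $\xi>-z$, because $h\to\infty$ and $z\to0$ as $t\downarrow t_0$. This proves (ii).

Finally, (ii) and (14) give $u^2\le\sigma u\le1$ and $w^2\le\sigma w\le1$, which is (iii). ∎

## 3. Self-Concordance of Kernel Function-Based Barriers for (SDO)

By a *triple* we mean three points $(t_i,h_i)$ with $0<t_1<t_2<t_3$ and $h_1>h_2>h_3>0$. The values $h(\pm t_i)=\pm h_i$ determine the form $T$ in (9) and three norms

$$N_i=\Big(-\frac{h_j-h_k}{t_j-t_k}\,P_i^2+\frac{h_j+h_k}{t_j+t_k}\,Q_i^2\Big)^{1/2}.\tag{16}$$

We call the triple *tame* if

$$|T(H_1,H_2,H_3)|\le N_1N_2N_3\qquad\text{for all }H_1,H_2,H_3\in\mathbb R^2.\tag{17}$$

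The Appendix exhibits model curves on which triples are tame. We now enclose the graph of $h$ between two such curves.

**Lemma 3.1** *Assume (6). If $t_0<t_1<t_2<t_3$ and $h_i=h(t_i)$, then the triple $(t_i,h_i)$ is tame.*

Proof: *Step 1: varying the middle value.* Fix everything except $h_2\in(h_3,h_1)$. Then $T$, $N_1^2$ and $N_3^2$ are affine in $h_2$, while $N_2$ is constant. A geometric mean of positive affine functions is concave, so $N_1N_2N_3-|T|$ is concave in $h_2$. The middle values that give a tame triple therefore form an interval. It suffices to find one such value at least $h(t_2)$ and one at most $h(t_2)$.

*Step 2: two hyperbolas.* Define $0<d_1<d_3$ by

$$d_3-d_1=t_3-t_1,\qquad d_1d_3=\frac{t_3-t_1}{h_1-h_3}.$$

Then $1/d_1-1/d_3=h_1-h_3$. Lemma 2.3 (iii) says that $-h'\ge t^{-2}$ and $(1/h)'\le1$. Integration over $[t_1,t_3]$ gives $d_1d_3\le t_1t_3$ and $1/(d_1d_3)\le h_1h_3$. Hence

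$$t_*:=t_1-d_1=t_3-d_3\ge0,\qquad h_*:=h_1-\frac1{d_1}=h_3-\frac1{d_3}\ge0.\tag{18}$$

Put $t^*=t_1+t_3-t_*$ and $h^*=h_1+h_3-h_*$. The functions

$$g_*(t)=h_*+\frac1{t-t_*},\qquad g^*(t)=h^*+\frac1{t-t^*}$$

decrease on $[t_1,t_3]$ and agree with $h$ at both ends. We claim that

$$g_*(t_2)\le h(t_2)\le g^*(t_2).\tag{19}$$

If the left inequality fails, the mean value theorem gives $t'<t_2<t''$ with $r(t')<t'-t_*$ and $r(t'')>t''-t_*$. If the right one fails, it gives $t'<t_2<t''$ with $r(t')>t^*-t'$ and $r(t'')<t^*-t''$. Both contradict $|r'|\le1$.

*Step 3: the upper value.* Put $d=t^*-t_2$, so that $d_1<d<d_3$. For the triple on $g^*$, the numbers $U,W$ of Lemma A.2 satisfy, by (18),

$$U=t_1+t_3-d\ge d_1+d_3-d\ge\frac{d_1d_3}{d},$$

$$W=h_1+h_3-\frac1d\ge\frac1{d_1}+\frac1{d_3}-\frac1d\ge\frac d{d_1d_3}.$$

By Lemma A.2 (b), the middle value $g^*(t_2)$ gives a tame triple.

*Step 4: the lower value.* With $z,\xi,\eta$ as in Lemma 2.3, choose constants $\bar\xi,\bar\eta$ so that

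$$e(t):=t^2-\bar\xi-2z-\bar\eta z^2=(\xi-\bar\xi)+(\eta-\bar\eta)z^2$$

vanishes at $t_1$ and $t_3$. By (13),

$$e'=2zz'(\eta-\bar\eta),\qquad (e/z^2)'=-2z^{-3}z'(\xi-\bar\xi).\tag{20}$$

Rolle's theorem shows that $\bar\eta$ is a value of $\eta$ and $\bar\xi$ is a value of $\xi$. So both are nonnegative.

Suppose first that $\bar\xi\bar\eta\le1$. We show that $e\ge0$ on $[t_1,t_3]$. Otherwise, let $t'$ be the largest point at which $e$ attains its negative minimum. Then $\eta(t')=\bar\eta$ and $\xi(t')<\bar\xi$, so $\xi\eta<1$ near $t'$. By Lemma 2.3 (i) and (20), $e'\le0$ just to the right of $t'$, which contradicts the choice of $t'$.

Let $\zeta(t)>0$ solve $t^2=\bar\xi+2\zeta+\bar\eta\zeta^2$. We have shown that $z\le\zeta$ on $[t_1,t_3]$, with equality at the ends. Hence $t_2/\zeta(t_2)\le h(t_2)$, and this middle value gives a tame triple by Lemma A.1.

Suppose now that $\bar\xi\bar\eta>1$. For $i=1,3$ we have $t_*h_i+h_*t_i=t_ih_i+t_*h_*-1$. Square this, and use $t_i^2h_i^2-2t_ih_i=\bar\xi h_i^2+\bar\eta t_i^2$, which restates $e(t_i)=0$. The result is

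$$(t_*^2-\bar\xi)h_i^2+(h_*^2-\bar\eta)t_i^2=(t_*h_*-1)^2,\qquad i=1,3.$$

Since $t_1<t_3$ and $h_1>h_3$, subtracting these equations shows that the two coefficients have the same sign. So both are nonnegative, and $t_*^2h_*^2\ge\bar\xi\bar\eta>1$. By (18) and Lemma A.2 (a), the middle value $g_*(t_2)$ gives a tame triple. By (19), it is at most $h(t_2)$. ∎

**Theorem 3.1** *Let $F$ be smooth on $(t_0,\infty)$, $t_0\ge0$, with $F(t)\to\infty$ as $t\downarrow t_0$. The following are equivalent.*

*(a) The function $F(\sqrt{xs})$ of two real variables is self-concordant on $\mathcal D_1$.*

*(b) Condition (6) holds.*

*(c) For every $n$, the function $\Phi_n(X,S)=\operatorname{Tr}F\big((X^{1/2}SX^{1/2})^{1/2}\big)$ is self-concordant on $\mathcal D_n$.*

Proof: Clearly (c) implies (a), and (a) implies (b) by Lemma 2.2. Assume (b). By Lemma 3.1, symmetry and continuity, (17) holds for all $t_1,t_2,t_3>t_0$, distinct or not. Let $N$ be the symmetric matrix whose $(i,j)$ entry is the square root of the $(i,j)$ term of (10). Then (11) gives

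$$|D^3\Phi_n|\le2\operatorname{Tr}N^3\le2\|N\|^3=2(D^2\Phi_n)^{3/2}.\qquad ∎$$

Applied to the positive multiples of $F$, the theorem shows that the best constant in (3) for $\Phi_n$ does not depend on $n$.

For example, let $F(t)=-\log(t-t_0)-\gamma t$ with $\gamma\ge0$. Then $r'=1$ and $\sigma=1-(\gamma t_0-1)/(th)$. Hence $-\log\det(V-t_0E)-\gamma\operatorname{Tr}V$ is self-concordant in $(X,S)$ exactly when $\gamma t_0\ge1$, although it is always self-concordant in $V$.

We now restrict the barrier to feasible pairs.

**Theorem 3.2** *Let $\varphi$ be a kernel function with barrier term $F$ given by (4), and regard $\Psi$ as a function on $\mathcal F_\mu$, $\mu>0$.*

*(i) $\Psi$ is convex for all (LO) problems if and only if it is convex for all (SDO) problems, if and only if $F'\le0$.*

*(ii) $\Psi$ is self-concordant for all (LO) problems if and only if it is self-concordant for all (SDO) problems, if and only if (6) holds.*

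Proof: After rescaling we may take $\mu=1$. Then

$$\Psi=\frac c2\,(X\bullet S-n)+\Phi_n(X,S).\tag{21}$$

Feasible directions satisfy $\Delta X\bullet\Delta S=0$, so the first term is affine on $\mathcal F_\mu$. Also $F''\ge0$ by (4). The stated conditions are therefore sufficient for (SDO), by (10) and Theorem 3.1. Restriction to diagonal matrices shows that the (SDO) statements imply the (LO) statements.

For necessity, take $t,t'>t_0$ and the problem

$$\min\{tx_1+t'x_2:\ x_1-x_2=t-t',\ x\ge0\}.$$

The pair $x=s=(t,t')$ is feasible, and $\Delta x=(P+Q)(1,1)$, $\Delta s=(P-Q)(1,-1)$ is a feasible direction. The second and third derivatives of $\Psi$ along it are sums of two copies of (12): one at $t$ with $(P,Q)$, and one at $t'$ with $(Q,P)$.

For $(P,Q)=(1,0)$, convexity gives $F''(t)+h(t')/t'\ge0$. Since $\inf F''=0$, we get $F'\le0$. This proves (i).

If $\Psi$ is self-concordant for all (LO) problems, then $F'\le0$, so $F''$ is integrable on $[1,\infty)$. Choose $a_k\to\infty$ with $F''(a_k)\to0$, and let $t'_k$ minimize $F''(t)+(t-a_k)^2$ on $[1,\infty)$. Then $t_k'-a_k\to0$ and $F''(t'_k)\to0$. For large $k$ the minimizer is interior, so $F'''(t'_k)=-2(t'_k-a_k)\to0$. As $h$ is bounded on $[1,\infty)$, the copy of (12) at $t'_k$ tends to zero. Hence $\Phi_1$ satisfies (3), and Lemma 2.2 gives (6). ∎

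**Corollary 3.1** *If the barrier term $F$ of a kernel function is nonincreasing and self-concordant, then $2\Psi$ is self-concordant for all (SDO) problems. The factor $2$ cannot be lowered.*

Proof: As in Lemma 2.2, $F'<0<F''$. We have $r\le t-t_0$, since otherwise $|r'|\le1$ would keep $F''$, and hence $F$, bounded near $t_0$. Also

$$h(t)\ge\int_t^\infty F''\ge\int_0^\infty\frac{ds}{(r(t)+s)^2}=\frac1{r(t)}.$$

Thus $\sigma\le2$. Passing from $F$ to $2F$ divides $r'$ and $\sigma$ by $\sqrt2$. Since $3\sigma-\sigma^3\ge\sqrt2$ on $[1,\sqrt2]$, the function $2F$ satisfies (6).

For $F=-\log t$ and $\kappa>0$, the function $\kappa\Phi_1=-\frac\kappa2\log(xs)$ is self-concordant only if $\kappa\ge2$. ∎

## 4. The Parametric Kernel Function and Large-Update Methods

Let $\Psi_q$ be the barrier of (2), and let $\Psi_c$ be that of the classical kernel $\varphi_c(t)=(t^2-1)/2-\log t$. Call $K\ge0$ *admissible* if $\Psi_q+K\Psi_c$ is self-concordant for all (SDO) problems. Let $K(q)$ be the infimum of the admissible values.

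The barrier term of $\varphi_q+K\varphi_c$ is $F=(q^{1/t-1}-1)/\log q-K\log t$. Put

$$\beta=\log q,\qquad \ell=\beta/t,\qquad \omega=\beta^{-1}\ell(\ell+2)e^{\ell-\beta}.$$

As $t$ varies, $\omega$ takes every positive value. Differentiation gives

$$th=K+\frac\omega{\ell+2},\qquad t^2F''=K+\omega,\qquad -t^3F'''=2K+\Big(\ell+4-\frac2{\ell+2}\Big)\omega,\tag{22}$$

and therefore

$$2r'=\frac{2K+\big(\ell+4-\frac2{\ell+2}\big)\omega}{(K+\omega)^{3/2}},\qquad \sigma=\frac1{\sqrt{K+\omega}}+\frac{\sqrt{K+\omega}}{K+\omega/(\ell+2)}.\tag{23}$$

**Theorem 4.1** *For every $q>1$, the barrier $\Psi_q$ is strictly convex on $\mathcal F_\mu$, but no positive multiple of it is self-concordant for all (LO) problems. The number $K(q)$ is finite, and*

$$\lim_{q\to\infty}\frac{K(q)}{(\log q)^2}=\frac1{27}.$$

Proof: Since $F'<0<F''$, the form (10) is positive definite, and (21) gives strict convexity. For $K=0$, (23) shows that $r'\to\infty$ as $\omega\to0$, so no multiple of $F$ satisfies (6).

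If $\ell\ge\beta$, then $\omega\ge e^{\ell-\beta}$. Thus $\ell\le\beta+\log(1+\omega)$ in all cases. We also have

$$\frac{2K+3\omega}{(K+\omega)^{3/2}}\le\frac2{\sqrt K},\qquad \frac{\omega}{(K+\omega)^{3/2}}\le\frac2{\sqrt{27K}}.$$

Since $x^{-1/2}\log x$ decreases for $x\ge e^2$, it follows that

$$0<2r'\le\frac1{\sqrt K}\Big(2+\frac{2(1+\beta)}{\sqrt{27}}+\log K\Big)\qquad\text{for }K\ge e^2.\tag{24}$$

For fixed $q$ and large $K$ this gives $|r'|\le1/\sqrt2$. Then $F/2$ is self-concordant, and $K$ is admissible by Corollary 3.1.

Now fix $a>1$, take $K=a\beta^2/27$, and let $\beta\to\infty$. By (24), eventually $|r'|\le1$. The first term of $\sigma$ is at most $K^{-1/2}$. The second is at most $\sqrt{K+K^{3/2}}/K$ if $\omega\le K^{3/2}$, and at most $\sqrt2\,(\beta+2+\log(1+\omega))/\sqrt\omega$ otherwise. So $\sigma\to0$ uniformly in $t$, and (6) eventually holds. Hence $\limsup K(q)/\beta^2\le1/27$.

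Conversely, let $K$ be admissible. Letting $\omega\to0$ in (23) shows that $K\ge1$. Choose $t$ with $\omega=2K$. There $\ell\ge\beta-\log(\beta+2)$, since otherwise $\omega\le(\beta+2)e^{\ell-\beta}<1$. By (23), $1\ge r'\ge\ell/\sqrt{27K}$. Thus $\sqrt{27K}\ge\beta-\log(\beta+2)$, which gives the matching lower bound. ∎

In particular, the line-search function that is majorized in [1] is itself convex. Self-concordance also allows the inner iterations to be ordinary damped Newton steps.

**Algorithm 1** Let $\Psi=\Psi_q+K\Psi_c$. Start from $\mu=1$ and a strictly feasible pair with $\Psi\le\tau$. While $n\mu\ge\varepsilon$, repeat the following steps.

1. Replace $\mu$ by $(1-\theta)\mu$.
2. While $\Psi>\tau$, move along the Newton direction of $\Psi$ on $\mathcal F_\mu$ with step size $1/(1+\nu)$.

Here $\nu$ is the Newton decrement, that is, the maximum of $|D\Psi[H]|/(D^2\Psi[H,H])^{1/2}$ over feasible directions $H\neq0$. For a self-concordant function that has positive definite Hessian and tends to infinity at the boundary, this step stays in the domain and decreases the function by at least $\nu-\log(1+\nu)$ [7, Theorem 4.1.12].

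**Theorem 4.2** *Fix $q>1$, an admissible $K$, and $\theta\in(0,1)$. Let $n\ge2$, $0<\varepsilon\le1$ and $1\le\tau=O(n)$. Then Algorithm 1 takes $O(n^{3/4}\log n\,\log(n/\varepsilon))$ Newton steps.*

Proof: Constants may depend on $q,K,\theta$. Let $\varphi=\varphi_q+K\varphi_c$, $\delta=\frac12\|\varphi'(V)\|$ and $v=\lambda_{\min}(V)$. Since $\varphi''\ge1$, we have $\frac12\|V-E\|^2\le\Psi\le2\delta^2$.

We bound $\nu$ from below by testing the NT kernel direction of [1]. This is the feasible direction whose scaled components satisfy $D_X+D_S=-\varphi'(V)$ and $D_X\bullet D_S=0$. In Lemma 2.1 it has $P$ diagonal and $\|P\|=\|Q\|=\delta$, and along it $D\Psi=-2\delta^2$. By (22), $h/t\le F''$ and $F''$ decreases. So (10) gives $D^2\Psi\le2F''(v)\delta^2$, and

$$\nu^2\ge\frac{2\delta^2}{F''(v)}.$$

If $v\ge1$, then $F''(v)=O(1)$. If $v<1$, then $q^{1/v-1}\le h(v)\le1+K+2\delta$, while (22) gives $F''(v)\le(\beta/v+2)h(v)/v$. In both cases $F''(v)=O((1+\delta)\log^2(2+\delta))$. While $\Psi>1$, it follows that

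$$\nu\ge c_1\frac{\Psi^{1/4}}{\log(2+\Psi)}\ge c_2$$

for positive constants $c_1,c_2$. Each step thus decreases $\Psi$ by at least a constant multiple of $\nu$. By concavity, it decreases $\Psi^{3/4}$ by at least a constant multiple of $1/\log(2+\Psi_0)$, where $\Psi_0$ is the value just after the update of $\mu$.

Before an update, $\operatorname{Tr}V^2\le(\sqrt n+\sqrt{2\tau})^2=O(n)$. The update divides $\operatorname{Tr}V^2$ by $1-\theta$ and does not increase $\operatorname{Tr}F(V)$. Hence $\Psi_0=O(n)$. Each of the $O(\log(n/\varepsilon))$ updates is therefore followed by $O(n^{3/4}\log n)$ steps. ∎

This improves on the bound $O(n\log(n/\varepsilon))$ that self-concordance alone gives for large updates. It is weaker than the bound of [1] for the NT kernel direction.

## 5. Conclusion

Among smooth kernel functions that tend to infinity at the left end of their domain, we have determined those whose barrier is convex, and those whose barrier is self-concordant, as a function of the primal-dual iterate. In both cases (LO) and real (SDO) give the same answer, and no constant is lost. The proof of Lemma A.2 uses real matrix entries. Whether Theorem 3.1 holds in full for complex Hermitian matrices and other symmetric cones is left open.

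## Appendix (Two Technical Lemmas)

The first lemma uses partial minimization, a standard way of producing self-concordant functions [6].

**Lemma A.1** *Let $\xi,\eta\ge0$ be constants. For $t>\sqrt\xi$, let $\zeta(t)>0$ solve $t^2=\xi+2\zeta+\eta\zeta^2$. Then every triple on the curve $h=t/\zeta(t)$ is tame.*

Proof: Put $\hat F=-\log(2\zeta)-\eta\zeta$. Since $\zeta'=t/(1+\eta\zeta)$, we have $-\hat F'=t/\zeta$. Let $\hat\Phi_3$ be the function (7) for $\hat F$, with $t_0=\sqrt\xi$. For $Y\in\mathbb R^{3\times3}$, define

$$Z=\begin{pmatrix}X&Y+\mathrm i\sqrt\xi\,E\\Y^T-\mathrm i\sqrt\xi\,E&S\end{pmatrix},\qquad \Theta(X,S,Y)=-\log\det Z-\sqrt\eta\operatorname{Tr}Y$$

on the set $Z\succ0$. We claim that $\hat\Phi_3=\min_Y\Theta$.

The function $\Theta$ is invariant under (8) combined with $Y\mapsto GYG^{-1}$, so it suffices to take $X=S=\operatorname{diag}(t_i)$. At $Y=\operatorname{diag}(\sqrt\eta\,\zeta(t_i))$, the matrix $Z$ is, after reordering, a direct sum of three positive definite $2\times2$ blocks with determinants $2\zeta(t_i)$. Inverting these blocks shows that $D_Y\Theta=0$. Since $\Theta$ has positive definite Hessian, this $Y$ is the unique minimizer, and the claim follows. By the implicit function theorem, the minimizer is smooth in $(X,S)$.

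Let $(X,S)$ move along a line, and let $\gamma(\alpha)$ be the corresponding path $(X,S,Y)$ with $Y$ optimal. The vectors $\gamma''$ and $\gamma'''$ have only $Y$-components. Since $D_Y\Theta=0$ along the path,

$$D\Theta[\gamma'']=D\Theta[\gamma''']=D^2\Theta[\gamma',\gamma'']=0.$$

Consequently

$$D^2\hat\Phi_3=\operatorname{Tr}M^2,\qquad D^3\hat\Phi_3=-2\operatorname{Tr}M^3,$$

where the Hermitian matrix $M=Z^{-1/2}Z'Z^{-1/2}$ depends linearly on the direction.

At the diagonal point above, partition $M$ into $2\times2$ blocks. Consider the direction in which $P$ and $Q$ have the entries $P_i$ and $Q_i$ in positions $(j,k)$ and $(k,j)$, and zeros elsewhere. Invariance under the diagonal sign matrices $G$ forces $Y'$ to be supported on the same positions. So only the blocks $M_{jk}=M_{kj}^*$ can be nonzero, and (10) gives $\|M_{jk}\|=N_i$.

For the sum of these three directions, (11) gives $D^3\hat\Phi_3=-12T$. Hence $T=\operatorname{Re}\operatorname{Tr}(M_{12}M_{23}M_{31})$, and $|T|\le N_1N_2N_3$. ∎

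**Lemma A.2** *Let a triple satisfy $t_i=\bar t+d_i$ and $h_i=\bar h+1/d_i$, and put*

$$U=2\bar t+\sum_{i=1}^3d_i,\qquad W=2\bar h+\sum_{i=1}^3\frac1{d_i}.$$

*The triple is tame in each of the following cases:*

*(a) all $d_i>0$, and $\bar t>0$, $\bar h>0$, $\bar t\bar h\ge1$;*

*(b) all $d_i<0$, and $U>0$, $W>0$, $UW\ge1$.*

Proof: Let $\chi=\pm1$ be the common sign of the $d_i$. Let $\Xi$ be the $2\times3$ matrix with columns $(1,d_i)^T$, and put

$$\Delta=\operatorname{diag}(d_i),\qquad R=\Xi^T\begin{pmatrix}U&-1\\-1&W\end{pmatrix}\Xi,\qquad \Gamma=\chi\big((UW-1)\Delta-R\big).$$

We have $t_j+t_k=U-d_i$ and $h_j+h_k=W-1/d_i$. The divided differences are

$$-h[t_j,t_k]=\frac1{d_jd_k},\qquad h[t_1,t_2,t_3]=\frac1{d_1d_2d_3},$$

$$-h[-t_i,t_j,t_k]=\frac{h[-t_i,t_k]-h[t_j,t_k]}{t_i+t_j}=\frac{R_{jk}}{d_jd_k(U-d_j)(U-d_k)}.$$

Substitute $P_i=\sqrt{d_jd_k}\,p_i$ and $Q_i=(U-d_i)\sqrt{|d_i|}\,x_i$. Since $\Gamma_{ii}=\chi(Wd_i-1)(U-d_i)$, we obtain

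$$N_i^2=p_i^2+\Gamma_{ii}x_i^2,\qquad \chi T=p_1p_2p_3-\sum_{i=1}^3\Gamma_{jk}\,p_ix_jx_k.$$

Next we show that $\Gamma\succeq0$. In case (b), $\Gamma=(UW-1)(-\Delta)+R$ is a sum of positive semidefinite matrices. In case (a), put $J=\begin{pmatrix}W&1\\1&U\end{pmatrix}$. Then

$$J-\Xi\Delta^{-1}\Xi^T=2\begin{pmatrix}\bar h&-1\\-1&\bar t\end{pmatrix}\succeq0.$$

Thus $\begin{pmatrix}J&\Xi\\\Xi^T&\Delta\end{pmatrix}\succeq0$, and $J\succ0$ because $\Xi$ has rank two. The other Schur complement is $\Delta-\Xi^TJ^{-1}\Xi=\Gamma/(UW-1)$, so again $\Gamma\succeq0$.

Write $\Gamma$ as the Gram matrix of vectors $e_1,e_2,e_3\in\mathbb R^3$, regarded as pure quaternions. Then $\operatorname{Re}(e_je_k)=-\Gamma_{jk}$ and $|p_i\pm x_ie_i|=N_i$. Expanding the products gives

$$\chi T=\frac12\operatorname{Re}\prod_{i=1}^3(p_i+x_ie_i)+\frac12\operatorname{Re}\prod_{i=1}^3(p_i-x_ie_i).$$

The quaternion norm is multiplicative, so $|T|\le N_1N_2N_3$. ∎
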